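# A Square-Root Law for Credible Economically Viable Randomness

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how much value $n$ one-coin deposits can protect in a source of *economically viable randomness* (EVR). Yakira, Asayag, Grayevsky and Keidar protect $n/3$ coins, in an equilibrium whose players ignore offers to buy their shares. We require *credibility*: a posted offer must be answered by an equilibrium. Our model has risk-neutral players, ideally generated verifiable shares, no time-locks, and side contracts that compute on sealed inputs.

We prove three results. If a source always tolerates one missing share, an arbitrarily cheap contract makes all other players sell their shares in every equilibrium. Every source that pays at most a constant $R$ per account to players who do not learn the secret early protects only $O(\sqrt n)$ coins. Finally, a source with a hidden access structure protects $\Omega(\sqrt{n/\log(4/\delta)})$ coins and fails with probability at most $\delta$ in every Nash equilibrium. The construction assumes that shares are revealed simultaneously, that theft requires some player to learn the secret, and that no player's side payments exceed the protected value. For fixed $R>1$ and error $0<\delta<1/2$, the optimum in this model is $\Theta(\sqrt n)$.

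## 1 Introduction

### 1.1 Motivation and Goal

A blockchain lottery needs a random value that stays hidden while tickets are sold (*secrecy*) and appears afterwards (*robustness*). Early protocols ask each participant to lock up at least the jackpot [2]. Yakira et al. [1] pool small deposits instead. Their source $\mathcal G$ shares the secret among $n$ accounts with threshold $2n/3$. Anyone who learns it early may *inform* and collect all $n$ deposits. They show that honest play is a coalition-proof Nash equilibrium if tampering yields less than $n/3$ coins.

In that equilibrium, a player keeps her share whatever she is offered. Yet a sale hurts her only if her share decides whether the secret leaks, so her refusal may not be credible. Our goal is to find how much value *any* source can protect when players respond rationally to offers.

### 1.2 Contributions

**Credible EVR.** Sections 2 and 3 define what it means to *$\delta$-sustain* $P$ coins. Roughly, no player gains more than $\delta P$ by deviating, even when the others answer her offers with an equilibrium. Players are risk-neutral and, as in [1], may each own up to $P$ coins. Shares are verifiable and are not time-locked. We extend the game of [1] by allowing mixed strategies and side contracts with sealed inputs, so our results do not contradict its theorem.

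**Fixed access structures protect one coin.** If the sets that can reconstruct the secret are fixed in advance, then $P\le 1/(1-\delta)$, whatever the rewards and penalties (Theorem 1). In $\mathcal G$, the player with first priority to inform can take all $n$ deposits with a budget of any $\varepsilon>0$.

**A general limit.** Suppose that a source pays at most $R$ per account to players who do not learn the secret early. For $\mathcal G$, $R=1$. If $1\le R\le n/4$, then

$$(1-2\delta)P\le\sqrt{2Rn}+1 .$$

This holds for randomized and hidden access structures and any number of rounds (Theorem 2).

**A matching source.** We construct a source that $\delta$-sustains $P=\frac1{240}\sqrt{n/\ln(4/\delta)}$ whenever this is at least 1, with $R<1.02$. It fails with probability at most $\delta$ in every Nash equilibrium (Theorem 3). Like [1], it assumes a simultaneous reveal and that theft requires some player to learn the secret. It also assumes an ideal commit phase, and side payments of at most $P$ to or from each player.

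Thus, for fixed $R>1$ and $0<\delta<1/2$, a jackpot of $n$ coins guarded by $n$ equal accounts needs total collateral $\Theta(n^{3/2})$ in our model.

## 2 Model

### 2.1 Sources

There are $n\ge2$ accounts, each with one coin in escrow. Coins are divisible. A *source* has three parts.

1. **Commit** is a chance move with finitely many outcomes. It draws a secret $x$, public data, and a private share $v_j$ for each account $j$.
2. **Settlement** is a finite game comprising all dealings with the escrow, such as informing and revealing. It pays non-negative amounts totalling at most $n$. Robustness holds if it publishes $x$ without aborting.
3. A **default program** tells each account how to act in settlement.

Cryptography is ideal. A share can be proved genuine and cannot be forged. A candidate for $x$ can be privately *tested* against the commitment. Commitments reveal nothing else. A player *obtains* $x$ when she tests the right value.

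We require two properties.

- **S1.** If all accounts run the default program, robustness holds and each account's expected payout is 1.
- **S2.** A function $\mathrm{Rec}$ maps the public data and the shares of any set $A$ of accounts to $x$ or $\bot$. We call $A$ *qualified* if the result is $x$. Supersets of qualified sets are qualified. If an unqualified set runs the default program and all other accounts are silent, robustness fails.

S2 expresses that the escrow has no secrets and that $x$ is not time-locked. Whoever holds the private states of $A$ can then simulate settlement for each subset of $A$, with the clock advanced.

Which sets are qualified may depend on the outcome of commit. If it does not, the access structure is *fixed*. A source is *$R$-capped* if a player who has not obtained $x$ before settlement is never paid more than $R$ per account. The source $\mathcal G$ is 1-capped, and its qualified sets are those of size at least $2n/3+1$.

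### 2.2 The Players' Game

Let $P\ge1$. In a *$P$-environment*, the accounts are partitioned among risk-neutral players. Player $i$ has $a_i$ accounts and $e_i$ external coins, where $a_i+e_i\le P$. For $P=n/3$ this is the decentralization assumption of [1]. The game is finite, has perfect recall, and proceeds in three stages.

- **Stage 0.** Each player may publicly post a side contract from a finite menu. Then commit takes place.
- **Stage 1.** Players exchange private messages with one another and with the posted contracts, on a schedule set by the environment. A player may stay idle. At most $Q$ tests are made in total, where $Q\ge1$ is a fixed bound on computation. Contracts are *sealed*: they have private randomness and memory, and learn about commit only from the public data and the messages they receive.
- **Stage 2.** Settlement takes place. Only players who obtained $x$ in stage 1 can inform. In $\mathcal G$ and in our source, they get one turn each in a fixed order, and the first report ends the informing.

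Secrecy holds if no player obtains $x$ in stage 1. Let FAIL be the event that secrecy or robustness is violated. The *default strategy* posts nothing, stays idle in stage 1, and runs the default program for each account.

Player $i$'s payoff is $u_i=w_i+y_i+z_i$. Here $w_i$ comes from the escrow, $y_i$ from side contracts, and $z_i$ is illicit profit from the application. The environment may make $y$ and $z$ any functions of the play that satisfy the following conditions.

- **A1.** $z_i\ge0$ and $\sum_i z_i\le P$. All $z_i$ are zero unless FAIL occurs.
- **E1.** $\sum_i y_i\le0$ and $|y_i|\le P$. If $i$ posts nothing and is idle in stage 1, then $y_i\ge0$.

A1 is the correct-usage condition of [1], with a non-strict bound. The upper bound on $y_i$ is our addition, and only the construction needs it. It holds automatically when a single player funds the contracts.

## 3 Problem Definition: Credible EVR

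**Definition 1.** A source *$\delta$-sustains* $P$ if the following hold in every $P$-environment, for every player $f$.

- **C1.** If no contract is posted and the others play the default strategy, no strategy gives $f$ an expected payoff above $a_f+\delta P$.
- **C2.** If $f$ alone posts a contract, the resulting subgame has a mixed Nash equilibrium in which her expected payoff is at most $a_f+\delta P$.

If a subgame-perfect equilibrium prescribes no contracts, followed by default play, both conditions hold in that environment with $\delta=0$. Our limits therefore apply to subgame perfection and its refinements, including perfect coalition-proofness [3].

C2 is deliberately lenient, since it lets the other players pick the equilibrium that is worst for $f$. Our construction satisfies it for every equilibrium.

## 4 Two Contracts for Buying the Secret

Both contracts run in a *sale environment*. Every player owns one account. The *buyer* $f$ has $P-1$ external coins and is the only player who can post a contract. The other $n-1$ players are *sellers*.

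Stage 1 begins with any finite exchange of messages and tests, and ends with the *sale*. In the sale, all players simultaneously send the contract a sealed message, which may contain their share. The contract answers only $f$, with $x$ or $\bot$, and $f$ may then make one test. After settlement, the contract pays the sellers from $f$'s coins and returns the rest.

Sellers have $z_i=0$. Unless stated otherwise, $z_f=P$ whenever FAIL occurs.

### 4.1 The Level Contract

This contract applies when every set of $n-1$ accounts is always qualified. Given a budget $\varepsilon>0$, let $M=\lceil 2n^2/\varepsilon\rceil$ and $\eta=\varepsilon/(2nM)$.

1. Each seller $i$ either submits her share with a *level* $m_i\in\{1,\dots,M\}$, or refuses, which counts as $m_i=0$.
2. The contract draws $U$ uniformly from $\{1,\dots,M\}$. It answers $x$ if $f$ submitted her share and at most one seller has level below $U$. Otherwise it answers $\bot$.
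3. Seller $i$ is paid $\eta m_i$. She is paid a further $n/M$ if her level strictly exceeds the lowest level among the sellers.

The total payment is at most $n(\eta M+n/M)\le\varepsilon$ in every play.

### 4.2 The Deletion Contract

This contract applies to any $R$-capped source. Its parameters are an integer $1\le k\le n-1$ and a tip $\eta>0$. Let $B=R(n-1)/k$, and let $T$ be the set of accounts that submit their shares.

1. The contract draws a uniform ordering $\pi_1,\dots,\pi_{n-1}$ of all sellers, and sets $T_j=T\setminus\{\pi_1,\dots,\pi_j\}$.
2. It independently draws $J$ uniformly from $\{0,\dots,k-1\}$. It answers $x$ if $T_J$ is qualified, and $\bot$ otherwise.
3. It pays $\eta$ to each seller in $T$. If $T_{j-1}$ is qualified and $T_j$ is not, for some $1\le j\le k$, it pays a *prize* $B$ to $\pi_j$.

By monotonicity there is at most one prize, so the total payment is at most $B+n\eta$.

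## 5 An EVR Source with a Hidden Committee

### 5.1 The Source $\mathcal H$

Let $0<\delta<1$ and $1\le P\le\frac1{240}\sqrt{n/\ln(4/\delta)}$. Set

$$\ell=4P,\qquad K=6P,\qquad \rho=\frac1{14K},\qquad \gamma=\frac{2K}{\rho n}=\frac{1008P^2}{n},\qquad \kappa=\frac{\rho^2n}{8}.$$

Since $\kappa=n/(56448P^2)$ and $240^2=57600$, we have

$$\kappa\ge\ln(4/\delta)>1,\qquad \gamma=\frac1{56\kappa}<\frac1{56},\qquad \frac Kn\le\frac{\gamma}{168},\qquad \rho n\ge2. \tag{1}$$

Fix a prime $q\ge5nQ/\delta$. Write $a^+=\max(a,0)$.

**The commit phase.** The following draws use independent randomness.

1. Each account becomes a *member* independently with probability $\rho$. Let $C$ be the set of members.
2. Each member gets the *sign* $\theta_j=+1$. Each other account gets a uniform sign $\theta_j\in\{-1,+1\}$.
3. Draw a uniform ordered basis $r_1,\dots,r_n$ of $\mathbb F_2^n$, and publish $r_0=\sum_{j\in C}r_j$.
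4. Draw $x_0,s_1,\dots,s_n$ uniformly from $\mathbb F_q$, and set $x=x_0+\sum_{j\in C}s_j$.
5. Split $x_0$ into Shamir shares $\sigma_j$, recoverable by exactly the sets of more than $n-K$ accounts.

Account $j$ receives $v_j=(\theta_j,r_j,s_j,\sigma_j)$. It is not told whether it is a member.

A set $A$ is qualified if $C\subseteq A$ and $|A|>n-K$. The first condition holds exactly when $r_0$ lies in the span of $(r_j)_{j\in A}$. In that case Gaussian elimination finds $C$, so a qualified set can compute $x$.

**The informing and reveal phases.** Players first have their turns to inform. Then, whether or not anyone informed, all accounts simultaneously publish or withhold their shares. The default program publishes.

Let $D$ be the set of withholding accounts and $d=|D|$. The run *completes*, and publishes $x$, if nobody informed and $[n]\setminus D$ is qualified. Otherwise it *aborts*.

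**The payouts.** An informant receives $\ell$. A withholding account receives nothing. A publishing account $j$ is paid as follows.

| Outcome | Payout |
|---|---|
| Completed, $j\notin C$ | $1$ |
| Completed, $j\in C$ | $1+b$ |
| Aborted, $d\ge K$ | $1$ |
| Aborted, $d<K$ | $1-\gamma\theta_j-\tau$ |

The *bonus* $b$ and the *surcharge* $\tau$ are

$$b=\frac{d}{|C|+K/\gamma},\qquad \tau=\frac{\bigl(K-d-\gamma\sum_{i\notin D}\theta_i\bigr)^+}{n-d}.$$

The escrow computes all payouts from published data. Default play refunds every deposit exactly, and S1 and S2 hold.

### 5.2 $\mathcal H$'s Design Rationale

We want every abort to destroy more than it can earn, while an honest account loses almost nothing in expectation. The difficulty is that a sealed contract holding all the shares can find $C$ and tell one member to withhold. The escrow must then collect $K$ coins without knowing who the other members are.

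The signs solve this. Charging $\gamma\theta_j$ costs a non-member nothing on average, yet it raises about $\gamma\rho n=2K$ in total. An honest member does pay in an abort. However, her own share keeps $C$ hidden, so the others can only withhold blindly. Their misses fund her bonus.

This compensation works when $\rho=O(1/P)$. The drift $\rho n$ of the signs must also exceed their fluctuation $\sqrt n$. The two requirements meet at $P=\Theta(\sqrt n)$.

## 6 Game-Theoretic Analysis

The lemmas in this section are proven in Appendix A.

### 6.1 Limits on All Sources

The first lemma says that small sets can rarely block reconstruction.

**Lemma 1.** *If a source $\delta$-sustains $P$, then every set $D$ of at most $P$ accounts satisfies $\Pr\bigl[[n]\setminus D\text{ is unqualified}\bigr]\le|D|/P+\delta$.*

The next two describe how sellers answer the contracts. They hold for any choice of $z_f$.

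**Lemma 2.** *In every Nash equilibrium after the level contract is posted, all sellers choose level $M$ with probability one.*

**Lemma 3.** *For an $R$-capped source, in every Nash equilibrium after the deletion contract is posted, every seller who has not obtained $x$ submits her share with probability one.*

**Theorem 1.** *Let $0\le\delta<1$.*

*(a) Suppose that a source has a fixed access structure, or that every set of $n-1$ accounts is always qualified. If it $\delta$-sustains $P$, then $P\le1/(1-\delta)$.*

*(b) In $\mathcal G$ with $n\ge6$, let the buyer have the first turn to inform. After she posts the level contract with budget $\varepsilon$, her expected payoff is at least $n-\varepsilon$ in every Nash equilibrium, even if $z\equiv0$.*

*Proof.* Suppose that every set of $n-1$ accounts is always qualified, and take any equilibrium after the level contract is posted. The buyer can keep her behavior before the sale, submit her share, and test the answer. This does not affect the sellers' levels, so by Lemma 2 she obtains $x$ with probability one. In $\mathcal G$ she can then inform and collect $n$. Her equilibrium payoff is at least the payoff of this strategy, which proves (b).

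For (a), assume $P>1$ and take $\varepsilon\le P-1$. The same strategy earns at least $P-\varepsilon$. C2 gives $P-\varepsilon\le1+\delta P$, and we let $\varepsilon\to0$.

In the remaining case the access structure is fixed, and some set $[n]\setminus\{j\}$ is never qualified. Lemma 1 then gives $1\le1/P+\delta$. ∎

**Theorem 2.** *Let $1\le R\le n/4$ and $0\le\delta<1/2$. If an $R$-capped source $\delta$-sustains $P$, then $(1-2\delta)P\le\sqrt{2Rn}+1$.*

*Proof.* Let $h=\sqrt{2Rn}$, and suppose that $(1-2\delta)P>h+1$. Choose $\eta>0$ such that

$$(1-2\delta)P>h+1+n\eta. \tag{2}$$

Let $k=\lceil h\rceil$. Since $n\ge4$ and $h\le n/\sqrt2$, we have $k\le n-1$. Also $k-1<h<P$ and $B<h/2$. By (2), $B+n\eta<P-1$, so the buyer can fund the deletion contract.

Take any equilibrium after she posts it. Let her keep her behavior before the sale, submit her share, and test the answer. By Lemma 3, with probability one either some seller has obtained $x$, or $T=[n]$. Hence FAIL occurs unless $[n]\setminus\{\pi_1,\dots,\pi_J\}$ is unqualified.

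The deleted set is independent of commit and has size at most $k-1<P$. Lemma 1 therefore gives

$$\Pr[\text{FAIL}]\ge1-\frac{\mathbb E J}{P}-\delta=1-\frac{k-1}{2P}-\delta .$$

So her payoff in every equilibrium is at least

$$(1-\delta)P-\frac{k-1}2-B-n\eta>(1-\delta)P-h-n\eta>1+\delta P,$$

where the last step is (2). This contradicts C2. ∎

### 6.2 Analysis of $\mathcal H$

Let $S=\sum_{j=1}^n\theta_j$ and $\bar\tau=(K-\gamma S)^+/(n-K)$.

**Claim 1.** *Whenever the surcharge applies, $\tau\le\bar\tau$. Every publishing account is paid between $1-3\gamma$ and $1+\gamma$. Excluding the informing reward, the payouts total at most $n$ in a completed run and at most $n-K$ in an aborted run.*

*Proof.* Since $\gamma\theta_i\le1$, we have $d+\gamma\sum_{i\notin D}\theta_i\ge\gamma S$. For $d<K$, this and (1) give

$$\tau\le\bar\tau\le\frac{K+\gamma n}{n-K}\le2\gamma .$$

A completed run has $d<K$, so $b\le\gamma$. This proves the individual bounds.

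In a completed run, the total is $n-d+|C|b\le n$. In an aborted run with $d\ge K$, it is $n-d\le n-K$. In an aborted run with $d<K$, the definition of $\tau$ makes it at most $n-K$. ∎

As $\ell<K$, the escrow can always pay. The next lemma protects an honest account against all the others together.

**Lemma 4.** *If the owner of account $j$ plays the default strategy, then the expected payout to $j$ is at least $1-\delta P/n$, whatever the other players and the contracts do.*

Call a strategy profile, in the whole game or in a subgame following stage 0, *stable* if every player plays either the default strategy or a best response. Nash equilibria are stable. So is any deviation from default play by a coalition none of whose members wants to deviate again on her own.

**Lemma 5.** *In a stable profile, with probability one, if some player obtains $x$ then some player informs.*

**Theorem 3.** *Let $0<\delta<1$ and $1\le P\le\frac1{240}\sqrt{n/\ln(4/\delta)}$. The source $\mathcal H$ is $(1+1008P^2/n)$-capped and $\delta$-sustains $P$. Moreover, in every $P$-environment:*

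*(a) If a set $I$ of players contains everyone who posted a contract, then $\sum_{i\in I}\mathbb Eu_i\le\sum_{i\in I}a_i+\delta P$ in every stable profile of the resulting subgame.*

*(b) In every Nash equilibrium of the whole game, $\Pr[\mathrm{FAIL}]\le\delta$.*

*Proof.* The cap follows from Claim 1.

Consider a stable profile. By Lemma 5, FAIL implies an abort with probability one. By Claim 1, A1 and E1, the payoffs then total at most $n-K+\ell+P=n-P$. Without FAIL they total at most $n$. Hence

$$\sum_i\mathbb Eu_i\le n-P\Pr[\text{FAIL}]. \tag{3}$$

A player to whom the default strategy is available does at least as well as she would by playing it. By Lemma 4, A1 and E1, such a player has

$$\mathbb Eu_i\ge a_i(1-\delta P/n). \tag{4}$$

In (a), inequality (4) holds for all $i\notin I$. Subtracting these inequalities from (3) gives the result. In (b), it holds for every player, so $n-\delta P\le n-P\Pr[\text{FAIL}]$.

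Finally, apply (a) with $I=\{f\}$. A best response by $f$ to default play gives C1. Any Nash equilibrium of the subgame gives C2, and one exists because the game is finite. ∎

**Corollary 1.** *Fix $R>1$ and $0<\delta<1/2$. The supremum of the values $\delta$-sustained by $R$-capped sources with $n$ accounts is $\Theta(\sqrt n)$.*

*Proof.* For large $n$, Theorem 2 gives the upper bound. For the lower bound, use Theorem 3 with $P=c\sqrt n$, where $c$ is the smaller of $1/(240\sqrt{\ln(4/\delta)})$ and $\sqrt{(R-1)/1008}$. ∎

For $\delta=1/\mathrm{poly}(n)$, the two bounds differ by a factor of $O(\sqrt{\log n})$.

## 7 Practical Considerations

**Sealed contracts.** These model side contracts backed by secure computation or trusted hardware, as in Dark DAOs [4]. Yakira et al. guard against secure computation by making the application's decision rule expensive to evaluate. Our contracts never evaluate that rule. Against $\mathcal G$, they only check shares, compare levels and interpolate.

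**The cost of $\mathcal H$.** The construction settles the asymptotic question and is not meant for deployment. Its constants are large, its shares have more than $n$ bits, and we do not implement its commit phase. A single crash aborts it with probability $\rho=1/(84P)$. By Theorem 1, some positive probability of this kind is unavoidable once $P>1/(1-\delta)$.

**Timing.** Lemma 4 needs a simultaneous reveal, because a player who moves last could learn $C$ before deciding. Lemma 5 uses the fact that a report which would come second is never made, so a side contract cannot punish it.

## 8 Related Work

**Bribing non-pivotal players.** Dal Bó [5] and Buterin [6] buy votes almost for free by promising payments that are not made in equilibrium. Those promises need substantial backing. Newman [7] pays miners only for their marginal effect on an attack, and the deletion contract applies the same principle. Its prize is a truncated form of the Shapley–Shubik pivot rule [8]. The level contract adapts the slicing technique of Abreu and Matsushima [9] and unravels like Basu's traveler's dilemma [10]. Our contribution is to turn these ideas into limits that hold against arbitrary escrow rules, with the budget bounded in every play, and to match the general limit.

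**Deterring collusion in secret sharing.** The closest work is [1], from which we take the problem, the stages, the payoff decomposition and informing. Kelkar et al. [11] show that unconditional security by whistleblowing is impossible when colluders can penalize defectors. Our contracts penalize nobody and take no deposits from sellers.

Traceable secret sharing [12], secret sharing with snitching [13] and trackable access structures [14] seek evidence against colluders. Our buyer receives nothing but $x$. The signs in $\mathcal H$ resemble fingerprinting scores [15], which have mean zero for innocent users.

**The price of corruption.** Lin et al. [16] compute the stakes needed to deter leaks when a quorum acts as one player and bears a given penalty. Theorem 1 shows that the price can be far lower when its members decide separately. Mouallem et al. [17] obtain quadratic bribery costs for alerting, where any one node can stop the attack. Lemma 1 explains the contrast: in EVR, an account that can stop a leak can also stop the reveal.

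## 9 Conclusion

Robustness requires that small sets of accounts are rarely essential, and this makes their shares cheap to buy. In our model, with a fixed cap $R>1$ and a fixed error, the best balance protects $\Theta(\sqrt n)$ coins. Fixed access structures protect only a constant. We leave open the optimal dependence on $\delta$, the case $R=1$, and whether $\sqrt n$ is attainable without a simultaneous reveal.

## A Formal Proofs

### Proof of Lemma 1

By S1 and S2, the set $[n]$ is always qualified, which covers $D=\emptyset$.

Otherwise, let one player $f$ own exactly $D$, and give every other account its own player. Let $z_f=P$ whenever FAIL occurs. By S2, staying silent against default play earns $f$ at least $P\Pr\bigl[[n]\setminus D\text{ is unqualified}\bigr]$. By C1, this is at most $|D|+\delta P$. ∎

### Proof of Lemma 2

Let $m$ be the lowest level that any seller chooses with positive probability in the equilibrium, and let $i$ be such a seller. Suppose that $m<M$.

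Consider the following deviation. Whenever $i$ would choose $m$, she chooses $m+1$, and afterwards acts as if she had chosen $m$. Run both strategies with the same randomness. Since the sale is sealed, settlement can differ only if the contract's answer differs. That requires $U=m+1$.

Condition on a positive-probability history up to and including the bids, in which $i$ originally chooses $m$. The value $U$ is still uniform, and all other levels are at least $m$. There are two cases.

1. *Another seller has level $m$.* The lowest level remains $m$, so the deviation earns $\eta+n/M$ more from the contract. The answer changes with probability at most $1/M$, and $0\le w_i\le n$. Her expected loss in settlement is therefore at most $n/M$.
2. *All other sellers have level at least $m+1$.* When $U=m+1$, at most one seller is below $U$ under either strategy, so the answer never changes. She originally had the lowest level and did not receive $n/M$. Her payment thus rises by at least $\eta$.

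In both cases she gains at least $\eta$ in conditional expectation. The deviation is strictly profitable, a contradiction. ∎

### Proof of Lemma 3

Suppose that, with positive probability, seller $i$ refuses although she has not obtained $x$. Let her submit in these situations, and afterwards act as if she had refused. Run both strategies with the same randomness.

She has no further tests, so the cap gives $0\le w_i\le R$ under both strategies. As in Lemma 2, settlement can differ only if the contract's answer differs.

Condition on the outcome of commit, on the history before the sale, and on everyone's choices in the sale. Let $T$ be the submitting set, including $i$. For $0\le j<k$, define

$$p_j=\Pr_\pi\bigl[T_j\text{ is qualified and }T_j\setminus\{i\}\text{ is not}\bigr].$$

Her submission changes the answer with probability $p=\frac1k\sum_{j<k}p_j$. So it costs her at most $Rp$ in settlement.

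The event defining $p_j$ depends only on $\pi_1,\dots,\pi_j$, and it implies that $i$ is not among them. Given this event, $\pi_{j+1}=i$ with probability $1/(n-1-j)$, and she then wins the prize. These winning events are disjoint for different $j$. Her expected prize is thus

$$B\sum_{j<k}\frac{p_j}{n-1-j}\ge\frac{Bkp}{n-1}=Rp .$$

She also receives the tip, whereas a refusing seller receives nothing. She gains at least $\eta$ in conditional expectation, a contradiction. ∎

### Proof of Lemma 4

Let $V$ consist of $r_0$, all shares other than $v_j$, and the randomness of all players, contracts and the environment. The owner of $j$ makes no use of $v_j$ before publishing it, and the reveal is simultaneous. Hence all decisions to inform or withhold are determined by $V$ and the answers to tests.

Let $W$ be the payout to $j$ with the surcharge omitted. By Claim 1, the actual payout is at least $W-\bar\tau$. Also, $1-\gamma\le W\le1+\gamma$.

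**Case 1: $j\notin C$.** The set $[n]\setminus\{j\}$ is qualified, so $V$ determines $C$, $x$ and all test answers. It therefore determines the event $F$ that the run aborts with $d<K$. Given $j\notin C$, the sign $\theta_j$ is uniform and independent of $V$. Since $W=1-\gamma\theta_j\mathbf 1_F$, we get $\mathbb E[W\mid j\notin C]=1$.

**Case 2: $j\in C$.** We first determine what $V$ reveals. Let $L$ be the hyperplane spanned by $(r_i)_{i\ne j}$. Given these vectors, $C$ and the signs, the vector $r_j$ is uniform outside $L$. The vector $r_0$ equals $r_j$ plus a fixed element of $L$, so it too is uniform outside $L$, whatever $C$ is. The values $s_i$ and $\sigma_i$ are independent of $C$, the signs and the basis.

Thus, given $j\in C$, the only information about $C$ in $V$ comes from the signs. Conditional on $V$, the accounts $i\ne j$ are members independently. The probability is $2\rho/(1+\rho)\le2\rho$ if $\theta_i=+1$, and zero otherwise. Moreover, the summand $s_j$ makes $x$ uniform and independent of $(V,C)$.

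Consider the modified run in which every test is answered negatively. Its tested values are determined by $V$, so it differs from the real run with probability at most $Q/q$. In the modified run nobody informs, and $V$ determines $D$, with $j\notin D$.

Fix $V$. If $d\ge K$, then $W=1$. If $d<K$, the run aborts exactly when $D$ meets $C$. This has probability at most $2\rho d\le1/7$, and then $W=1-\gamma$.

Conditional on completion, $\mathbb E|C|\le1+2\rho n$. Recall that $K/\gamma=\rho n/2$. By Jensen's inequality and (1), the expected bonus given completion is at least

$$\frac{d}{1+2\rho n+\rho n/2}\ge\frac d{3\rho n}.$$

In the modified run, therefore,

$$\mathbb E[W\mid V,\ j\in C]-1\ \ge\ \frac67\cdot\frac d{3\rho n}-2\rho d\gamma=\frac{4Kd}n-\frac{4Kd}n=0 .$$

As $W$ ranges over an interval of length less than one, the real run satisfies $\mathbb E[W\mid j\in C]\ge1-Q/q$.

**The surcharge.** The signs are independent, take values $\pm1$, and have mean $\rho$. Hoeffding's inequality [18] states that $\Pr[S\le\rho n-a]\le e^{-a^2/(2n)}$ for $a\ge0$. Since $K=\gamma\rho n/2$,

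$$\mathbb E(K-\gamma S)^+\le\gamma\int_0^\infty e^{-(\rho n/2+u)^2/(2n)}\,du\le\gamma e^{-\kappa}\int_0^\infty e^{-\rho u/2}\,du=\frac{K}{2\kappa}e^{-\kappa}\le\frac34\delta P .$$

By (1), $n/(n-K)\le16/15$, so $\mathbb E\bar\tau\le\frac45\delta P/n$. By the choice of $q$, we have $Q/q\le\frac15\delta P/n$. The expected payout to $j$ is therefore at least

$$1-\frac Qq-\mathbb E\bar\tau\ge1-\frac{\delta P}{n}.\qquad∎$$

### Proof of Lemma 5

Suppose that, with positive probability, player $i$ obtains $x$ and nobody informs. The default strategy makes no tests, so $i$ must be playing a best response.

Modify her strategy as follows. Whenever her turn arrives, she has obtained $x$, and she would pass, she informs and then publishes all her shares. This happens with positive probability, and all other plays are unchanged.

In each changed play she gains the reward $\ell=4P$. Her illicit profit falls by at most $P$, by A1. Her side payments fall by at most $2P$, by E1. By Claim 1, the payouts to her accounts fall by at most $4\gamma a_i<P$. She is strictly better off in every changed play, a contradiction. ∎
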